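# The Size of Relaxations That Imply the Composition of Cliques Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borndörfer, Ferreira, and Martin introduced the *composition of cliques inequalities* for the problem of decomposing a matrix into bordered block diagonal form, and they separated them heuristically. We ask whether auxiliary variables can take the place of separation. For two blocks, we bound the worst-case size of a semidefinite relaxation that violates none of these inequalities by more than $\Delta$. For matrices with $m$ rows and $\Delta=0$, this size is $2^{\Theta(m)}$. Up to a factor $O(\log^2 m)$, its logarithm is $m/\Delta$ for $1\le\Delta\le c\sqrt m$ and $\sqrt{m/\Delta}$ for $C\sqrt m\le\Delta\le cm$, where $c,C>0$ are constants. The exponent thus jumps at $\Delta\approx\sqrt m$. The lower bounds are unconditional, cover linear relaxations, and hold for the block capacities used in practice.

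**Keywords.** matrix decomposition, cutting planes, extended formulations, positive semidefinite rank

**Mathematics Subject Classification (MSC 2020).** 90C57, 90C22, 65F50

## 1 Introduction

A *decomposition* of a matrix into two blocks of capacity $\kappa$ is a pair of disjoint sets of at most $\kappa$ rows each, such that no column has nonzeros in both sets. The other rows form the *border*, which should be small. Borndörfer, Ferreira, and Martin [1998] studied the associated polytope, for any number of blocks, and based a branch-and-cut algorithm on it.

Their most intricate cutting planes are the *composition of cliques* (COQ) inequalities. They report that some of their instances seemed unsolvable without these inequalities, and that they could separate them only heuristically.

The usual remedy for a class that is hard to separate is a small relaxation, with additional variables, that implies the whole class. The theta body does this for the clique inequalities of the stable set polytope. We show that there is no such remedy for the COQ inequalities. For some matrices with $m$ rows, every linear or semidefinite relaxation that implies them has size $2^{\Omega(m)}$. Up to the constant in the exponent, one might as well list all decompositions.

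We also determine what is gained by tolerating a violation of $\Delta$ rows. The answer changes abruptly near $\Delta=\sqrt m$. Keeping the violation below a small multiple of $\sqrt m$ can require size $2^{\Omega(\sqrt m)}$. A large multiple of $\sqrt m$ is always attained by a semidefinite relaxation of size $2^{O(m^{1/4}\log^2m)}$.

The reason lies in the right-hand side, which is a maximum over two integers. The corresponding maximum over the reals has a small semidefinite certificate. The rounding does not, because it can express that an odd set is not a union of pairs.

Section 2 states the result and discusses earlier work. Section 3 proves the lower bounds, and Section 4 constructs relaxations that nearly attain them.

## 2 Relaxations and Related Results

Let $A$ have $m$ rows. Two rows are *adjacent* if they have nonzeros in a common column. A decomposition $(B_1,B_2)$ has an incidence vector $x\in\{0,1\}^{m\times2}$, and $P(A,2,\kappa)$ is the convex hull of these vectors. For a set $W$ of rows we write $z(W)=\sum_{i\in W}(x_i^1+x_i^2)$.

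A *$(p,q)$-composition* is a set $W$ of $pq$ rows with two partitions into cliques, $Q_1,\dots,Q_p$ and $P_1,\dots,P_q$, such that $|Q_i\cap P_j|=1$ for all $i,j$. Put

$$\varphi(r,s)=\min\{\kappa,rs\}+\min\{\kappa,(p-r)(q-s)\},$$

and let $\alpha$ be the maximum of $\varphi$ over the integers $0\le r\le p$ and $0\le s\le q$. The *COQ inequality* is

$$z(W)\le\alpha .$$

It is valid by Theorem 3.11 of Borndörfer, Ferreira, and Martin [1998].

A *relaxation of size $d$* is a set that contains $P(A,2,\kappa)$ and is an affine image of an affine section of the cone of positive semidefinite (psd) $d\times d$ matrices. This includes linear programs with $d$ inequalities and any number of auxiliary variables and equations. A relaxation has *error at most $\Delta$* if all its points satisfy $z(W)\le\alpha+\Delta$ for all compositions. Let $\operatorname{size}(m,\Delta)$ be the least $d$ such that every instance $(A,2,\kappa)$ with at most $m$ rows has a relaxation of size at most $d$ and error at most $\Delta$. Logarithms are to base two.

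**2.1 Theorem (Size Versus Error)** *There are constants $c,C>0$ such that, for all sufficiently large $m$,*

*(i) $\;2^{cm}\le\operatorname{size}(m,0)\le3^m$;*

*(ii) $\;c\,\dfrac m\Delta\le\log\operatorname{size}(m,\Delta)\le C\,\dfrac m\Delta\log^2m\;$ if $\;1\le\Delta\le c\sqrt m$;*

*(iii) $\;c\sqrt{\dfrac m\Delta}\le\log\operatorname{size}(m,\Delta)\le C\sqrt{\dfrac m\Delta}\,\log^2m\;$ if $\;C\sqrt m\le\Delta\le cm$.*

*The lower bound in (i) holds even if only the compositions with $q=8$ are considered. The upper bounds in (i) and (ii) are attained by linear programs.*

We use the standard correspondence between relaxations and factorizations. The *psd rank* of a matrix $(a_{ij})$ is the least $d$ such that $a_{ij}=\operatorname{tr}(G_iF_j)$ for psd matrices $G_i,F_j$ of order $d$. Requiring diagonal factors gives the *nonnegative rank*. The *slack matrix* has the entries $\alpha+\Delta-z(W)$ and is indexed by decompositions and compositions. For the next statement see Yannakakis [1991], Gouveia, Parrilo, and Thomas [2013], and Braun, Pokutta, and Zink [2019].

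**2.2 Proposition (Factorization)** *If a relaxation of size $d$ satisfies $z(W)\le\alpha+\Delta$ for a family of compositions, then the corresponding part of the slack matrix has psd rank at most $d+1$. If the whole slack matrix has psd rank (nonnegative rank) $d$, then there is a (linear) relaxation of size $d+2m$ and error at most $\Delta$.*

Both ranks are subadditive, and both are submultiplicative under entrywise products. The entrywise square of a matrix of ordinary rank $\rho$ has psd rank at most $\rho$.

Earlier work bears on Theorem 2.1 in two ways. First, several exponentially large classes of inequalities do have small relaxations. Clique inequalities are implied by a semidefinite program of polynomial size, see Grötschel, Lovász, and Schrijver [1988], and by a linear program of quasi-polynomial size, see Yannakakis [1991]. Bazzi, Fiorini, Huang, and Svensson [2018] obtain an approximate result of this kind for knapsack cover inequalities. The polyhedral study of node separators was continued by Balas and de Souza [2005] and by Oosten, Rutten, and Spieksma [2007], but we know of no earlier size bound for the COQ inequalities.

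Second, there are lower bounds for entire polytopes. Pelleriti and Pokutta [2026] prove semidefinite bounds exponential in the dimension for stable set polytopes. Such results do not tell us which classes of inequalities cause the difficulty. Closest to our work are the bounds for the odd-cut inequalities of the perfect matching polytope of $K_n$. Rothvoß [2017] and Braun and Pokutta [2015] treat linear programs. OpenAI [2026] proves that the matrix $(|\delta(U)\cap M|-\varepsilon)$ of odd sets $U$ and perfect matchings $M$ has psd rank $2^{\Omega(n)}$ for every fixed $0<\varepsilon<1$.

Inserted into our reduction, that theorem would give only $2^{\Omega(\sqrt m)}$ in (i), and it would not give (iii). We need a sparse graph and an $\varepsilon$ that tends to zero.

## 3 Lower Bounds

We first prove the required version of the odd-cut bound. Then we turn perfect matchings into compositions.

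### 3.1 Odd Cuts in Sparse Graphs

**3.1 Theorem (Odd Cut)** *For every sufficiently large even $t$ there are an odd number $h$ and a graph $H$, with an even number $n=\Theta(t)$ of nodes and with $e=\Theta(t)$ edges, $e\ge n$, such that the following holds. For every $\varepsilon\ge2^{-t}$, the matrix*

$$\bigl(|\delta(U)\cap M|-\varepsilon\bigr),$$

*indexed by the node sets $U$ of size $h$ and the perfect matchings $M$ of $H$, has no psd factorization of order at most $2^t$.*

The plan of the proof is due to OpenAI [2026]: a parity system on an expander is realized by cells of nodes, and the psd factors are smoothed. Kothari and Lin [2026] use a related smoothing. We claim no credit for this plan, but we give all details because we need the stronger statement.

Let $\Gamma$ be a simple cubic graph on $t$ vertices with $|\delta(Y)|\ge|Y|/6$ whenever $|Y|\le t/2$. Such graphs exist for all large even $t$, see Bollobás [1988]. Put $c_v=1$ for one vertex $v$, and $c_v=0$ for all others.

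Let $k$ be a large even constant. Replace each vertex $v$ by a *cell* of $2k+3$ nodes. Two nodes are joined in $H$ if their cells are equal or adjacent in $\Gamma$. Put $h=kt+1$. For the cell of $v$ we use three kinds of objects.

- $\mathcal U_v$ is the family of its subsets of size $k+c_v$.
- $\mathcal Y_v$ is the set of its *wirings*. A wiring assigns distinct nodes, called *ports*, to the three edges of $\Gamma$ at $v$, and it pairs up the other $2k$ nodes.
- A *pattern* assigns a sign $\xi_{v,f}=\pm1$ to each edge $f$ at $v$, such that $\prod_f\xi_{v,f}=(-1)^{c_v}$. There are four patterns.

Given a pattern $\xi$ and a function $G$ on $\mathcal U_v$, let $(K_\xi G)(y)$ be the mean of $G(U)$ over those $U$ that split no pair of the wiring $y$ and contain exactly the ports with sign $-1$. Such sets exist by the parity condition.

All expectations are uniform unless stated otherwise. For scalar or matrix valued functions we put $\|G\|^2=\mathbb E\|G\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. If $y$ is uniform and $U$ is drawn as above, then $U$ is uniform by symmetry. Hence $\|K_\xi G\|\le\|G\|$.

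**3.2 Lemma (Mixing)** *The norm of $K_\xi$ on functions of mean zero tends to $0$ as $k\to\infty$.*

**Proof.** It suffices to treat scalar functions. Let $T_D$ average a function over the sets $U'$ with $|U\setminus U'|=D$. Draw $y$, and then draw $U$ and $U'$ independently as in the definition of $K_\xi$. Their joint law is invariant under permutations of the cell, so

$$K_\xi^*K_\xi=\sum_D\Pr\bigl[|U\setminus U'|=D\bigr]\,T_D .$$

Here $|U\setminus U'|$ is twice a hypergeometric variable. It has mean $k/2+O(1)$ and variance $O(k)$. For fixed $L$, the terms with $|D-k/2|>L\sqrt k$ therefore have total weight $O(L^{-2})$, and each $T_D$ is a contraction.

Let $\pi(D)$ be the probability that $|U\setminus U'|=D$ for two independent uniform members of $\mathcal U_v$. Stirling's formula gives $\pi(D)=\Omega_L(k^{-1/2})$ for $|D-k/2|\le L\sqrt k$. The operator $T_D$ is symmetric, and $\operatorname{tr}T_D^2=1/\pi(D)$.

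The nonconstant eigenspaces of the Johnson scheme on $2k+3$ points have dimension at least $2k+2$. Every eigenvalue $\theta$ of $T_D$ on functions of mean zero thus satisfies $(2k+2)\theta^2\le1/\pi(D)$. So $K_\xi^*K_\xi$ has norm $O(L^{-2})+O_L(k^{-1/4})$ on these functions. Let first $k$ and then $L$ tend to infinity. □

Put $\lambda=2^{420}$, and fix $k$ so that the norm in Lemma 3.2 is at most $1/(6\lambda^2)$. Since the operators preserve constants, any two patterns of a cell satisfy

$$\|K_\xi G-K_{\xi'}G\|\le\frac{\|G\|}{3\lambda^2}.\tag{1}$$

We now consider all cells together. Put $\mathcal U=\prod_v\mathcal U_v$ and $\mathcal Y=\prod_v\mathcal Y_v$. A *global pattern* $\xi$ is an arbitrary choice of one pattern per cell, and $K_\xi$ is the product of the corresponding operators.

A *selection* $S$ is a set of half-edges $(v,f)$ that contains at most one at each vertex. Put $\chi_S(\xi)=\prod_{(v,f)\in S}\xi_{v,f}$. These $4^t$ functions form an orthonormal basis of the functions of $\xi$.

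**3.3 Lemma (Smoothing)** *Let $G$ map $\mathcal U$ to psd matrices of order $d$. There is a map $\widehat G$ from $\mathcal Y$ to psd matrices of order $4^td$, with blocks indexed by pairs of selections, such that $\|\widehat G\|\le2^t\|G\|$ and*

$$(K_\xi G)(y)=\sum_{S,S'}\lambda^{-|S|-|S'|}\,\chi_S(\xi)\chi_{S'}(\xi)\,\widehat G(y)_{SS'}\quad\text{for all }\xi,y.\tag{2}$$

**Proof.** Write $\|R\|_4=(\operatorname{tr}R^4)^{1/4}$ for the Schatten norm of a symmetric matrix. We use an inequality of the type of Powers and Størmer [1970]: for psd matrices $R,R'$,

$$\|R-R'\|_4^2\le\|R^2-R'^2\|_F.\tag{3}$$

To verify it, choose an orthonormal basis in which $R-R'$ is diagonal, with entries $\theta_i$. Then $(R^2-R'^2)_{ii}=\theta_i(R+R')_{ii}$ and $(R+R')_{ii}\ge|\theta_i|$. Squaring and summing gives (3).

Consider first a single cell, which has four selections. For fixed $y$, expand the psd square root as

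$$R(\xi):=\bigl((K_\xi G)(y)\bigr)^{1/2}=\sum_S\chi_S(\xi)R_S .$$

Let $\widehat G(y)$ have the blocks $\lambda^{|S|+|S'|}R_SR_{S'}$. Then (2) holds. Moreover $\widehat G(y)=VV^T$, where $V$ is the block column with entries $\lambda^{|S|}R_S$. Hence $\widehat G(y)$ is psd and

$$\|\widehat G(y)\|_F=\|V^TV\|_F\le\sum_S\lambda^{2|S|}\|R_S\|_4^2 .$$

We have $R_\emptyset=\mathbb E_\xi R(\xi)$. For $S\ne\emptyset$ we have $R_S=\mathbb E_{\xi,\xi'}\,\chi_S(\xi)\bigl(R(\xi)-R(\xi')\bigr)$. Convexity and (3) give

$$\|\widehat G(y)\|_F\le\mathbb E_\xi\|(K_\xi G)(y)\|_F+3\lambda^2\,\mathbb E_{\xi,\xi'}\|(K_\xi G-K_{\xi'}G)(y)\|_F .$$

Taking the $L^2$ norm over $y$ and using (1), we obtain $\|\widehat G\|\le2\|G\|$.

For $t$ cells, apply this construction to one cell after another. Each time, apply it to the matrix function produced by the previous step, with the arguments of all other cells held fixed. Each step multiplies the order by four and the norm by at most two. The one-cell identities compose to (2), because each of them is linear in the new function. □

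The next lemma is the parity construction of Grigoriev [2001].

**3.4 Lemma (Parity Functional)** *Let $\ell=\lfloor t/60\rfloor$. There is a linear functional $\Lambda$ on the functions of $\xi$ such that*

*(i) $\Lambda(1)=1$, and $\Lambda(\xi_{u,f}\xi_{v,f})=1$ for each edge $f=uv$ of $\Gamma$;*

*(ii) $|\Lambda(\chi_S\chi_{S'})|\le1$ for all selections $S,S'$;*

*(iii) the matrix $\bigl(\Lambda(\chi_S\chi_{S'})\bigr)_{|S|,|S'|\le\ell}$ is psd.*

**Proof.** Let $\partial S$ be the set of edges with exactly one half-edge in $S$, and put $c(Y)=\sum_{v\in Y}c_v$. Define $\Lambda(\chi_S)=(-1)^{c(Y)}$ if $\partial S=\delta(Y)$ with $|Y|<t/2$. Such a set $Y$ is unique because $\Gamma$ is connected. If there is none, define $\Lambda(\chi_S)=0$. This gives (i).

Let $Y_0$ be the set of vertices at which $S$ and $S'$ contain two different half-edges. The parity condition at these vertices gives $\chi_S\chi_{S'}=(-1)^{c(Y_0)}\chi_{S''}$ for a selection $S''$ with

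$$\partial S''=\partial S\oplus\partial S'\oplus\delta(Y_0),$$

where $\oplus$ is the symmetric difference. This gives (ii).

Among selections of size at most $\ell$, call $S$ and $S'$ equivalent if $\partial S\oplus\partial S'$ is a cut, possibly empty. For inequivalent selections, $\Lambda(\chi_S\chi_{S'})=0$. For equivalent ones, the smaller side $Y(S,S')$ of the cut has at most $12\ell\le t/5$ vertices. Since $|Y_0|\le\ell$, we get

$$\Lambda(\chi_S\chi_{S'})=(-1)^{c(Y(S,S'))}.$$

Fix $S_0$ in their class. The set $Y(S,S_0)\oplus Y(S',S_0)$ defines the same cut as $Y(S,S')$ and has fewer than $t/2$ vertices, so the two sets coincide. Each class therefore contributes a block $\sigma\sigma^T$ with $\sigma_S=(-1)^{c(Y(S,S_0))}$. This proves (iii). □

**Proof of Theorem 3.1.** Each $U\in\mathcal U$ is a set of $h$ nodes. Each $y\in\mathcal Y$ defines a perfect matching $M_y$ of $H$: take its pairs, and join the two ports of every edge of $\Gamma$. Suppose that

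$$|\delta(U)\cap M_y|-\varepsilon=\operatorname{tr}\bigl(G(U)F(y)\bigr)$$

with psd matrices of order $d$.

We first normalize the factors. After restriction to the span of the ranges of the $G(U)$, their convex hull contains a positive definite matrix. Change the basis so that a member of this hull with maximum determinant becomes $I$, and apply the inverse transposed change to $F$. Differentiating the determinant in the direction $G(U)-I$ gives $\operatorname{tr}G(U)\le d$. Hence $\|G\|\le d$. Also $\operatorname{tr}F(y)\le n$, because this trace is a convex combination of entries of the matrix.

In the average $K_\xi$, no pair of a wiring is cut, and an edge between two ports is cut exactly if their signs differ. Lemma 3.3 therefore gives

$$\sum_{f=uv}\frac{1-\xi_{u,f}\xi_{v,f}}2-\varepsilon=\sum_{S,S'}\lambda^{-|S|-|S'|}\chi_S(\xi)\chi_{S'}(\xi)\,Z_{SS'},\tag{4}$$

where $Z_{SS'}=\mathbb E_y\operatorname{tr}\bigl(\widehat G(y)_{SS'}F(y)\bigr)$. The matrix $Z$ is psd, and

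$$\operatorname{tr}Z\le n\,\mathbb E_y\operatorname{tr}\widehat G(y)\le n\sqrt{4^td}\;\|\widehat G\|\le n\,4^td^{3/2}.$$

It follows that $\sum|Z_{SS'}|\le4^t\operatorname{tr}Z\le n\,16^td^{3/2}$.

Apply $\Lambda$ to (4). The left-hand side becomes $-\varepsilon$. On the right, the terms with $|S|,|S'|\le\ell$ have a nonnegative sum, since this sum is the inner product of two psd matrices. In every other term, $\lambda^{-|S|-|S'|}\le\lambda^{-t/60}=2^{-7t}$. Thus

$$2^{-t}\le\varepsilon\le n\,2^{-3t}d^{3/2}.$$

Since $n=O(t)$, we conclude that $d>2^t$ for large $t$. □

### 3.2 Compositions from Perfect Matchings

Let $q$ be a multiple of $8$. Let $r^*\in\mathbb Z+\frac12$ satisfy $\frac{3p}4\le r^*\le\frac{3p}4+\frac12$, and put

$$\kappa=\frac{3q}4\,r^*,\qquad\tau=\kappa+\frac q4(p-r^*),\qquad g=\tau-\alpha .$$

So $\tau$ is the value of $\varphi$ at the non-integral point $(r^*,3q/4)$. We show that a small relaxation cannot recover half of the rounding loss $g$.

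**3.5 Theorem (Embedding)** *Suppose that $p$ exceeds a suitable absolute constant and that $g\ge q/(8p)$. There is a 0/1 matrix $A$ with at most $17pq/16$ rows for which the following holds. Every relaxation of $P(A,2,\kappa)$ that satisfies $z(W)\le\alpha+g/2$ for all $(p,q)$-compositions has size $2^{\Omega(p)}$.*

**Proof.** Take $H$ from Theorem 3.1, with $t$ as large as possible subject to $e\le p/4$. Then $t=\Theta(p)$. The numbers

$$p_0=r^*-\frac h2,\qquad p_1=p-r^*-\frac{n-h}2$$

are nonnegative integers, and $p_0+p_1+n/2=p$.

The matrix $A$ has two columns named *left* and *right*, and one column for each edge of $H$. Its rows are as follows.

| Kind | Number | Columns with a one |
|---|---|---|
| node rows | $3q/8$ for each node $u$ | left, and all edges at $u$ |
| edge rows | $q/4$ for each edge $f$ | right, and $f$ |
| left rows | $3qp_0/4$ | left |
| right rows | $qp_1/4$ | right |
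| fillers | $qp_0/4+3qp_1/4$ | left and right |

There are $pq+(e-n/2)q/4\le17pq/16$ rows.

For a perfect matching $M$, let $W_M$ consist of all rows except the edge rows of edges outside $M$. Partition $W_M$ into $p$ ordered cliques of size $q$:

- for each $uv\in M$, the node rows of $u$ and $v$, followed by the edge rows of $uv$;
- $p_0$ cliques of $3q/4$ left rows followed by $q/4$ fillers;
- $p_1$ cliques of $3q/4$ fillers followed by $q/4$ right rows.

Let $P_j$ consist of the $j$-th members of these cliques. They share the left column if $j\le3q/4$, and the right column otherwise. Hence $W_M$ is a $(p,q)$-composition.

For a set $U$ of $h$ nodes, let $B_1$ consist of the left rows and the node rows of $U$. Let $B_2$ consist of the right rows and the edge rows of all edges disjoint from $U$. No column meets both sets. Furthermore,

$$|B_1|=\frac{3q}4\Bigl(p_0+\frac h2\Bigr)=\kappa,\qquad|B_2|\le\frac q4(p_1+e)\le\frac{pq}8\le\kappa .$$

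So $(B_1,B_2)$ is a decomposition. Exactly $(n-h-|\delta(U)\cap M|)/2$ edges of $M$ are disjoint from $U$. This decomposition therefore has $z(W_M)=\tau-\frac q8|\delta(U)\cap M|$, and

$$\alpha+\frac g2-z(W_M)=\frac q8\Bigl(|\delta(U)\cap M|-\frac{4g}q\Bigr).$$

We have $4g/q\ge1/(2p)\ge2^{-t}$. Theorem 3.1 and Proposition 2.2 show that the size is at least $2^t$. □

The loss $g$ can be large for two reasons, which lead to the two regimes of Theorem 2.1.

**3.6 Lemma (Rounding Loss)**

*(i) If $q$ divides $p$ and $r^*=3p/4+1/2$, then $g\ge q/16$.*

*(ii) If $p\equiv2\pmod4$ and $r^*=3p/4$, then $g\ge q/(8p)$.*

**Proof.** For integers $0\le r\le p$ and $0\le s\le q$, put

$$u=\frac12\Bigl(\frac rp+\frac sq\Bigr),\qquad w=\frac12\Bigl(\frac rp-\frac sq\Bigr).$$

Since $\varphi(r,s)=\varphi(p-r,q-s)$, we may assume $\frac12\le u\le1$. We have

$$\varphi(r,s)\le\min\{\kappa,pq\,u^2\}+pq\bigl((1-u)^2-w^2\bigr).\tag{5}$$

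(i) Here $\tau=\frac58pq+\frac q4=\kappa+\frac{pq}{16}-\frac q8$. Both $u$ and $\frac34$ are multiples of $\frac1{2p}$. If $u\le\frac34$, then (5) gives $\varphi\le\frac58pq=\tau-\frac q4$. Otherwise $u\ge\frac34+\frac1{2p}$, and

$$\varphi\le\kappa+pq\Bigl(\frac14-\frac1{2p}\Bigr)^2=\tau-\frac q8+\frac q{4p}\le\tau-\frac q{16}.$$

(ii) Here $\kappa=\frac9{16}pq$ and $\tau=\frac58pq$. The quantity $\frac58-\min\{\frac9{16},u^2\}-(1-u)^2$ equals $2(\frac34-u)(u-\frac14)$ for $u\le\frac34$, and it equals $(u-\frac34)(\frac54-u)$ for $u\ge\frac34$. In both cases it is at least $(u-\frac34)^2$. By (5),

$$\tau-\varphi\ge pq\Bigl(\bigl(u-\tfrac34\bigr)^2+w^2\Bigr)\ge\frac{pq}2\Bigl(\frac rp-\frac34\Bigr)^2\ge\frac q{8p},$$

where the last step uses $|r-r^*|\ge\frac12$. □

**Proof of the lower bounds in Theorem 2.1.** For $\frac14\le\Delta\le c\sqrt m$, take $q=8\lceil4\Delta\rceil$. Let $p$ be the largest multiple of $q$ with $pq\le m/2$. If $c$ is small, then $p\ge m/(4q)=\Omega(m/\Delta)$. Lemma 3.6 (i) gives $g/2\ge\Delta$, and Theorem 3.5 proves (ii). The choice $\Delta=\frac14$ has $q=8$ and proves (i).

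For (iii), let $p$ be the largest integer with $p\equiv2\pmod4$ and $48p^2\Delta\le m$. If $c$ is small, then $p=\Omega(\sqrt{m/\Delta})$ and $p$ is large enough for Theorem 3.5. Take $q=8\lceil2p\Delta\rceil$, so that $pq\le m/2$. Lemma 3.6 (ii) gives $g/2\ge\Delta$, and Theorem 3.5 applies again. □

**3.7 Remark** *(i) If $A$ has $m_0$ rows, then $\kappa\ge9m_0/17$. By appending zero rows we can therefore reach a row count $m'$ with $\kappa=m'/2$, or one with $\kappa=\lceil1.05\,m'/2\rceil$. These are the capacities in the two-block experiments of Borndörfer, Ferreira, and Martin [1998].*

*(ii) If a relaxation has error greater than $\Delta$, then for some row set $W$ its bound on $z(W)$ exceeds the optimum for the submatrix $W$ by more than $\Delta$. The lower bounds thus also give additive integrality gaps for 0/1 objectives.*

## 4 Upper Bounds

A clique meets at most one block. We first show, by a variant of the clique versus stable set protocol of Yannakakis [1991], that little communication is needed to name a block that it misses. One player knows the decomposition and the other knows the clique.

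**4.1 Lemma (Type)** *A deterministic protocol with $O(\log^2m)$ bits assigns to each clique $Q$ and decomposition $(B_1,B_2)$ a type $b\in\{1,2\}$ such that $Q\cap B_{3-b}=\emptyset$.*

**Proof.** The players maintain a set $V'\supseteq Q\cap(B_1\cup B_2)$, which initially contains all rows. Call a row of $V'$ *dense* if fewer than $|V'|/4$ other rows of $V'$ are nonadjacent to it. Each round takes the first applicable case.

1. If $Q\cap V'$ contains a row that is not dense, that row is announced and its non-neighbors are deleted.
2. If some $B_b\cap V'$ contains no dense row, then $Q$ misses $B_b$ and the protocol stops.
3. Otherwise dense rows $v_1\in B_1$ and $v_2\in B_2$ are announced. Every assigned row is a non-neighbor of $v_1$ or of $v_2$, so the players keep only these non-neighbors.

A round costs $O(\log m)$ bits. Unless it stops the protocol, it deletes at least a quarter of $V'$. □

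Fix $p$ and $q$. We regard each function of a decomposition and a $(p,q)$-composition as a matrix, and we take products entrywise. Let $r$ and $s$ count the cliques $Q_i$ and $P_j$ of type 1, respectively. Put $a=|B_1\cap W|$ and $b=|B_2\cap W|$, so that $z(W)=a+b$. We call the following matrices *basic*:

$$a,\quad b,\quad r,\quad p-r,\quad s,\quad q-s,\quad\kappa-a,\quad\kappa-b,\quad rs-a,\quad(p-r)(q-s)-b .$$

All of them have nonnegative rank at most $N=2^{O(\log^2m)}$. Indeed, the indicator of a protocol transcript is a 0/1 matrix of rank at most one, which handles the type counts. The matrices $a$, $b$, and $\kappa-a=(\kappa-|B_1|)+|B_1\setminus W|$ are sums of at most $m+1$ nonnegative rank-one matrices. Finally, $rs-a$ counts the positions $(i,j)$ whose two cliques have type 1 and whose row is not in $B_1$. Each position can be tested with $O(\log^2m)$ bits. The remaining cases are symmetric.

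We choose $N$ so that it also bounds the number of transcripts in Lemma 4.1.

**4.2 Lemma (Linear Certificates)**

*(i) The matrix $\alpha-a-b$ has nonnegative rank $N^{O(p+q)}$.*

*(ii) The matrix $\alpha+q-a-b$ has nonnegative rank $N^{O(q)}$.*

**Proof.** (i) Running the protocol for all cliques partitions the matrix into at most $N^{p+q}$ rectangles on which $r$ and $s$ are constant. On each rectangle, $\alpha-a-b$ is the sum of the constant $\alpha-\varphi(r,s)\ge0$ and two basic matrices.

(ii) Run the protocol only for $P_1,\dots,P_q$. This gives at most $N^q$ rectangles on which $s$ is constant. For fixed $s$, maximize $a+b$ over real $a,b,r$ subject to

$$a\le\kappa,\quad b\le\kappa,\quad a\le rs,\quad b\le(p-r)(q-s),\quad0\le r\le p .$$

Rounding $r$ shows that the optimum is at most $\alpha+q$. By linear programming duality, $\alpha+q-a-b$ is a nonnegative combination of $1$ and the six slacks. These slacks are basic. □

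The third certificate is semidefinite, and its size does not grow with the number of cliques.

**4.3 Lemma (Semidefinite Certificate)** *The matrix $\alpha+q+2p/q-a-b$ has psd rank $N^{O(1)}$.*

**Proof.** Let $\gamma$ be the point of $[\frac12,1]$ nearest to $\sqrt{\kappa/(pq)}$, and put $\bar\alpha=\varphi(\gamma p,\gamma q)$.

We first compare $\bar\alpha$ with $\alpha$. Write $s_0=\lceil\gamma q\rceil=(\gamma+\sigma)q$, where $0\le\sigma\le\min\{1/q,1-\gamma\}$. Put $r_0=\lfloor(\gamma-\sigma)p\rfloor\ge0$. Then

$$r_0s_0\ge\gamma^2pq-\frac pq-q,\qquad(p-r_0)(q-s_0)\ge(1-\gamma)^2pq-\frac pq .$$

Hence $\bar\alpha\le\alpha+q+2p/q$, and it suffices to treat $\bar\alpha-a-b$.

Call a matrix *small* if its psd rank is $N^{O(1)}$. Put

$$\hat a=\frac a{pq},\quad\hat b=\frac b{pq},\quad\bar a=\frac{rs}{pq},\quad\bar b=\frac{(p-r)(q-s)}{pq},\quad c_1=\frac{r(q-s)}{pq},\quad c_2=\frac{(p-r)s}{pq}.$$

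These matrices are small. So are $\bar a-\hat a$, $\bar b-\hat b$, and their sum $\eta$. It follows that $T=\hat a+\hat b$ and $1-T=c_1+c_2+\eta$ are small.

If $\kappa\ge pq$, then $\bar\alpha-a-b=pq(1-T)$. If $\kappa\le pq/4$, then $\bar\alpha-a-b=(\kappa-a)+(\kappa-b)$. We may therefore assume $\kappa=\gamma^2pq$. Then $\bar\alpha-a-b=pq\,X$, where

$$X=\gamma^2+(1-\gamma)^2-T .$$

Expanding both sides shows that

$$X(X+4\gamma)=(1-T)^2-4\hat a\hat b+4(\gamma^2-\hat a)(\gamma^2-\hat b).$$

Since $c_1c_2=\bar a\bar b$, we also have

$$(1-T)^2-4\hat a\hat b=(c_1-c_2)^2+\eta(2c_1+2c_2+\eta)+4(\bar a-\hat a)\bar b+4\hat a(\bar b-\hat b).$$

The first term on the right is the square of a matrix of rank $N^{O(1)}$. The other terms, and the last term of the previous identity, are products of small matrices. Thus $X(X+4\gamma)$ is small.

To remove the factor $X+4\gamma$, we use the identity

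$$16\gamma^2X=X(X+4\gamma)\,(4\gamma-2X)+X^2(4\gamma+2X).$$

Because $\frac12\le\gamma\le1$, the factors $4\gamma-2X$ and $4\gamma+2X$ are nonnegative constants plus $2T$ and $2(1-T)$, respectively. The matrix $X$ has rank at most $m+1$, so $X^2$ is small. Hence $X$ is small. □

**Proof of the upper bounds in Theorem 2.1.** There are at most $3^m$ decompositions, and their convex hull is the image of a simplex. This gives (i).

For the other parts, we factor the slack matrix separately for each of the at most $m^2$ pairs $(p,q)$ and apply Proposition 2.2. By symmetry we may assume $q\le p$, so $q\le\sqrt m$.

For (ii), let $1\le\Delta\le\sqrt m$. If $q\le\Delta$, use Lemma 4.2 (ii), noting that $q\le m/\Delta$. If $q>\Delta$, then $p+q\le2m/\Delta$, and we use Lemma 4.2 (i). In both cases the nonnegative rank is $N^{O(m/\Delta)}$.

For (iii), let $3\sqrt m\le\Delta\le m$, so that $q\le\Delta/3$. If $p/q\le\Delta/3$, use Lemma 4.3. Otherwise $q^2<3m/\Delta$, and we use Lemma 4.2 (ii). In both cases the psd rank is $N^{O(\sqrt{m/\Delta})}$. □

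## Summary and Conclusions

Already for two blocks, no linear or semidefinite relaxation of size $2^{o(m)}$ implies all COQ inequalities for all matrices. Relaxations with error $\Delta$ can be smaller. We have determined the logarithm of their worst-case semidefinite size up to a factor $O(\log^2m)$ on both sides of a jump at $\Delta\approx\sqrt m$.

The lower bounds carry over to the extended COQ inequalities of Borndörfer, Ferreira, and Martin [1998], since that class contains the COQ inequalities. The upper bounds are proved only for proper compositions and two blocks. All our bounds concern size rather than running time. In particular, they do not exclude a polynomial-time separation algorithm for a larger class of inequalities. It also remains open whether linear programs can attain the bound in Theorem 2.1 (iii).
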